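# Tight Regret Bounds for Inexact Posterior Sampling at Near-Linear Data Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $K$ actions and a general reward model whose posterior can only be sampled approximately. Huix, Zhang, and Durmus (2023) showed that Feel-Good Thompson sampling keeps its $\tilde O(\sqrt{dKT})$ regret when the samples have total variation error of order $1/T$. For linear models, their bounds on the number of data evaluations are $\tilde O(dT^4)$ with Langevin Monte Carlo (LMC) and $\tilde O(dT^2)$ with its Metropolized version. We give a multilevel posterior sampling algorithm with the same regret that needs only samples of constant accuracy and a number of data evaluations nearly linear in $T$. We also determine how inaccurate a black-box sampler may be. For an arbitrary fixed sequence of contexts, every error $\delta<1$ is admissible. It multiplies the regret by $(1-\delta)^{-1/2}$, up to logarithms, and this factor is necessary. For adaptive contexts the threshold is exactly $\delta=1/2$, and near-linear complexity holds under a VC condition. As an application, we obtain a near-linear time algorithm for logistic bandits whose regret depends only logarithmically on the norm of the parameter.

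## 1 Introduction

In a contextual bandit problem, an agent repeatedly observes a context, selects an action and receives the reward of that action alone. Two classical approaches are optimism (Auer 2002; Abbasi-Yadkori, Pál, and Szepesvári 2011) and Thompson sampling (TS), which acts greedily with respect to a posterior sample (Thompson 1933; Agrawal and Goyal 2013). TS may explore too little in the worst case. Zhang (2022) corrected this by adding an optimistic "Feel-Good" term to the likelihood. For a model of complexity $\mathcal E$, such as $\mathcal E=\log N$ for $N$ hypotheses or $\mathcal E=\tilde O(d)$ for $d$ parameters, the regret becomes $O(\sqrt{KT\mathcal E})$. This is optimal for general models up to a factor $\sqrt{\log K}$ (Agarwal et al. 2012).

Huix, Zhang, and Durmus (2023), hereafter HZD, extended this guarantee to Markov chain Monte Carlo (MCMC) samples. If the sample at round $t$ has total variation error $\delta_t$, their main theorem gives, after tuning, a bound of the form

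$$\sqrt{KT\mathcal E}+\sqrt{KT/\mathcal E}\;\sum_{t\le T}\mathbb E[\delta_t]. \tag{1.1}$$

Two features make this expensive. The average error must be of order $\mathcal E/T$, and each of the $T$ sampler calls processes the whole history. We remove both.

**Organization of the paper and contributions.**

- Section 2 introduces multilevel posterior sampling (MPS). It samples only ordinary posteriors, which are log-concave whenever the prior and the likelihood are.
- Theorem 1 replaces the second term of (1.1) by $\sum_t\mathbb P(\delta_t>1/4)$, where $1/4$ may be any constant below $1/2$. It also reduces the total size of the datasets given to the sampler from order $T^2$ to $\tilde O(\mathcal ET)$. For adaptive contexts, this size is multiplied by a VC dimension.
- Theorem 2 shows that for oblivious contexts the sampler need not mix: a constant overlap with the posterior suffices.
- Theorem 3 shows that these accuracy requirements, and the linear growth in $T$, cannot be improved by a black-box agent.
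- Section 3.4 applies the results to LMC and to logistic bandits.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|\in[0,1]$. The symbols $\wedge,\vee$ denote minimum and maximum. The letters $c,C,C_0,C_1$ denote absolute positive constants, and $\tilde O$ hides logarithmic factors. We assume $T\ge3$.

## 2 Contextual bandits and posterior sampling methods

**Contextual bandit process.** At each round $t\in[T]$:

- the agent observes a context $x_t$, with action set $\mathcal A(x_t)\subset[K]$;
- it chooses $a_t\in\mathcal A(x_t)$;
- it receives $r_t\sim\mathrm R(\cdot|x_t,a_t)$, whose mean is $f(x_t,a_t)$.

The cumulative regret is
$$\mathrm{CREG}=\mathbb E\sum_{t\le T}\Big(\max_{a\in\mathcal A(x_t)}f(x_t,a)-f(x_t,a_t)\Big).$$
Contexts are *oblivious* if they form an arbitrary sequence fixed in advance. They are *adaptive* if $x_t$ may depend on everything that happened before round $t$, including the agent's earlier samples.

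A model consists of predictions $g(\theta,x,a)$, a loss $\ell(\theta|x,a,r)\ge0$ computed from $g$ and $r$, and a prior $p_0$. We write $\bar g$ for $g$ clipped to $[0,1]$. The posterior given a list $\mathrm D$ of observations is
$$\mu(\mathrm d\theta|\mathrm D)\propto\exp\Big(-\sum_{(x,a,r)\in\mathrm D}\ell(\theta|x,a,r)\Big)p_0(\mathrm d\theta).$$

A *sampler* called at round $t$ on $\mathrm D$ returns a draw from some law $\hat\mu_t(\cdot|\mathrm D)$, using fresh randomness. We suppose that a call makes at most $M|\mathrm D|$ evaluations of $g$ or $\nabla g$. For MCMC, $M$ is of the order of the number of steps. Following HZD, the *cumulative data complexity* $\mathrm{CG}$ is the total number of evaluations of $g$ and $\nabla g$.

Our method departs from Feel-Good TS in two ways. First, it does not act greedily on a single sample. Any such rule can lose order $\delta T$, since a sampler with error $\delta$ may return a bad parameter with probability $\delta$.

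Second, it omits the Feel-Good term, which destroys log-concavity. In a linear model, the potential of HZD is a smooth function plus $\lambda\sum_s\phi(b-g_\star(\theta,x_s))$, where $g_\star=\max_ag$, $\lambda>0$ and $\phi'>0$. Its one-sided derivatives at $0$ along $v$ and $-v$ sum to
$$-\lambda\phi'(b)\sum_s\big[g_\star(v,x_s)+g_\star(-v,x_s)\big].$$
This is negative for some $v$ as soon as one past context offers two distinct feature vectors. The potential is then not convex, although their Theorem 5 assumes that it is.

**Multilevel posterior sampling.** The parameters are a number of levels $J$, a ratio $\rho\ge2$ and an odd integer $n$. Set
$$\Delta_j=\rho^{-j},\qquad\varepsilon=\Delta_J,\qquad\tau_j=\lceil K/(\varepsilon\Delta_{j-1})\rceil .$$
Level $j$ resolves reward gaps between $\Delta_j$ and $\Delta_{j-1}$. It keeps its own dataset $\mathrm D^j$ and splits $[T]$ into consecutive *blocks* of $\tau_j$ rounds, the last possibly shorter.

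**Algorithm 1 (MPS).** Start with empty datasets. At each round $t$:

1. Receive $x_t$ and set $A_t^1=\mathcal A(x_t)$.
2. For $j=1,\dots,J$:
   - if a block of level $j$ starts at $t$, draw $\theta^{j,1},\dots,\theta^{j,n}$ independently from $\hat\mu_t(\cdot|\mathrm D^j)$;
   - for $a\in A_t^j$, let $\hat f_t^j(a)$ be the median of the $n$ values $\bar g(\theta^{j,i},x_t,a)$;
   - let $\hat a_t^j$ maximize $\hat f_t^j$ on $A_t^j$, and for $a\in A_t^j$ set
   $$G_t^j(a)=\hat f_t^j(\hat a_t^j)-\hat f_t^j(a),\qquad h_t^j(a)=\big(G_t^j(a)\vee\Delta_j\big)\wedge\frac{\Delta_{j-1}}2,\qquad q_t^j(a)=\frac{\varepsilon}{2Kh_t^j(a)};$$
   - set $A_t^{j+1}=\{a\in A_t^j:G_t^j(a)\le\Delta_j\}$.
3. Select at most one pair $(j,a)$ with $j\in[J]$ and $a\in A_t^j$, each with probability $q_t^j(a)$. If $(j,a)$ is selected, play $a$ and append $(x_t,a,r_t)$ to $\mathrm D^j$. Otherwise play $\hat a_t^J$ and store nothing.

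Since $h_t^j\ge\Delta_j$, the probabilities in step 3 sum to at most $\sum_j\varepsilon/(2\Delta_j)\le1$. Level $j$ stores on average $O(T\varepsilon/\Delta_j)$ observations and is refreshed about $T\varepsilon\Delta_{j-1}/K$ times. Coarse levels thus make many calls on small datasets, and fine levels make few calls on large ones. The product of the two quantities does not depend on $j$, which is the source of the near-linear complexity.

**Related Works.** Langevin versions of TS were analyzed by Mazumdar et al. (2020) and Xu et al. (2022). The closest work is HZD, which was followed by Ishfaq et al. (2024) for reinforcement learning and by Anand and Liaw (2025) for other samplers. Li, Zhao, and Gu (2026) give high-probability bounds for Feel-Good TS. Phan, Abbasi-Yadkori, and Domke (2019) showed that a constant inference error can give TS linear regret. Huang et al. (2023) avoid this in multi-armed bandits by using posterior quantiles, under bounds on two $\alpha$-divergences.

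Near-linear complexity was known under additional structure. Simchi-Levi and Xu (2022) need only $O(\log T)$ regression calls when the contexts are i.i.d. Lee, Mangoubi, and Vishnoi (2019) sample log-concave posteriors online under concentration assumptions. For linear rewards, closed-form methods already run in time linear in $T$, and Gopalan (2026) attains $O(d\sqrt T)$ regret by Gaussian sampling on a fixed action set. For linear rewards with adaptive contexts and $K\le d$, Jin (2026) obtains the smaller regret $\tilde O(K^{1/4}\sqrt{dT})$ by an algorithm that is not polynomial-time. We do not improve these specialized regret bounds. Our subject is general models with arbitrary contexts.

Several ingredients are borrowed. Nested elimination with separate datasets comes from Auer (2002) and Chu et al. (2011). The probabilities $q_t^j$ are inverse gap weights (Abe and Long 1999; Foster and Rakhlin 2020). The log-partition argument follows Zhang (2022). Section 3.2 uses fixed-share weights over a growing pool (Herbster and Warmuth 1998; Hazan and Seshadhri 2009). The balance of costs across levels resembles multilevel Monte Carlo (Giles 2008).

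## 3 Main results

### 3.1 Analysis of MPS

Our first assumption is that of HZD, after an affine rescaling of the rewards.

**H1.** *For all $x,a$, we have $f(x,a)\in[0,1]$, and $r\sim\mathrm R(\cdot|x,a)$ satisfies $\mathbb Ee^{u(r-f(x,a))}\le e^{u^2/2}$ for all $u\in\mathbb R$.*

**H2.** *There is a reference loss $\ell_*(x,a,r)$ such that, for all $\theta,x,a$,*
$$\mathbb E\,e^{-2(\ell(\theta|x,a,r)-\ell_*(x,a,r))}\le e^{-(\bar g(\theta,x,a)-f(x,a))^2/8}.$$

**H3.** *There are a known $\mathcal E\ge1$ and a set $\Theta_*$ with $p_0(\Theta_*)\ge e^{-\mathcal E}$ such that $\mathbb E[\ell(\theta|x,a,r)-\ell_*(x,a,r)]\le\mathcal E/T$ for all $\theta\in\Theta_*$ and all $x,a$.*

For the square loss $\ell=(g-r)^2/8$ with $\ell_*=(f-r)^2/8$, H2 follows from H1, because the expectation is at most $\exp(-(g-f)^2/4+(g-f)^2/8)$.

HZD further assume a smooth log-prior on $\mathbb R^d$, a model Lipschitz in $\theta$, and a parameter $\theta_*$ with $|g(\theta_*,\cdot)-f|\le\xi$. The ball of radius $1/T$ around $\theta_*$ then gives H3 with $\mathcal E=O(d\log(dT)+\xi^2T)$, for constants depending on the prior near $\theta_*$ and on the Lipschitz constant.

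Let $\delta_t$ be the largest total variation error among the $J$ sampler laws whose draws are in use at round $t$. For oblivious contexts, put $\mathsf v=1$. For adaptive contexts, let $\mathsf v\ge1$ bound the VC dimension of the family of sets $\{\theta:\bar g(\theta,x,a)\le y\}$ and $\{\theta:\bar g(\theta,x,a)\ge y\}$, indexed by $(x,a,y)$. For linear and generalized linear models these are halfspaces, so we may take $\mathsf v=d+1$.

**Theorem 1.** *Assume H1–H3. Let $\alpha\in(0,1/2]$, $J\ge1$ and $\varepsilon=\sqrt{JK\mathcal E/(\alpha T)}$, and suppose that $\rho=\varepsilon^{-1/J}\ge2$. Let $n$ be the least odd integer above $C_0\alpha^{-2}(\mathsf v+\log(KT))$. Then MPS satisfies*
$$\mathrm{CREG}\le C\sqrt{\frac{JKT\mathcal E}{\alpha}}+\sum_{t\le T}\mathbb P\Big(\delta_t>\frac12-\alpha\Big),\qquad\mathbb E[\mathrm{CG}]\le JnT\Big(K+\frac{\rho JM\mathcal E}{\alpha}\Big).$$
*If the samples are instead redrawn at every round, from the dataset frozen at the start of the block, the regret bound holds with $\mathsf v=1$ for adaptive contexts and every model. In that case $\mathrm{CG}\le nT(MT+JK)$.*

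Take $\alpha=1/4$ and a sampler with error at most $1/4$. A fixed $J$ gives regret $O(\sqrt{KT\mathcal E})$, with no additional logarithm, and $\rho\le T^{1/(2J)}$. The largest admissible $J$ satisfies $J\le\log_2T$ and $\rho<6$, so that
$$\mathrm{CREG}\le C\sqrt{KT\mathcal E\log T},\qquad\mathbb E[\mathrm{CG}]=\tilde O\big(\mathsf v\,(K+M\mathcal E)\,T\big). \tag{3.1}$$
If no $J$ is admissible, then $T<16K\mathcal E$ and every policy satisfies this regret bound.

*Proof.* The lemmas used here are stated and proved in Section A.1. For a level $j$, a round $t$ and a set of rounds $B$, define
$$S_t^j(\theta)=\sum_{a\in A_t^j}q_t^j(a)\big(\bar g(\theta,x_t,a)-f(x_t,a)\big)^2,\qquad S_B^j=\sum_{t\in B}S_t^j .$$
Attach to each block $B$ of level $j$ a *reference law* $\nu_B^j$. In this proof it is the exact posterior given $\mathrm D^j$ at the start of $B$. Call round $t$ *$\beta$-good* if, for every level $j$ and every $a\in A_t^j$, the reference law of the current block gives mass at least $\beta$ to each of the sets
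$$\{\theta:\bar g(\theta,x_t,a)\le\hat f_t^j(a)\}\quad\text{and}\quad\{\theta:\bar g(\theta,x_t,a)\ge\hat f_t^j(a)\}.$$

(A) **Regret decomposition.** Lemma 6 charges the regret of a round to the levels, with a charge of at most $4\Delta_{j-1}$ to level $j$. This cap is what allows long blocks. Lemma 7 sums the charges:
$$\mathrm{CREG}\le12\varepsilon T+\frac{8K}{\varepsilon\beta}\sum_{j\le J}\mathcal I_j+\sum_{t\le T}\mathbb P(t\text{ is not }\beta\text{-good}),\qquad\mathcal I_j=\mathbb E\sum_B\int(1\wedge S_B^j)\,\mathrm d\nu_B^j. \tag{3.2}$$

(B) **Information gain.** Lemma 8 gives $\mathcal I_j\le128\mathcal E$. This concerns the exact posteriors and holds whatever the sampler returns.

(C) **Sampling error.** By Lemma 9, round $t$ fails to be $(\alpha/2)$-good with probability at most $\mathbb P(\delta_t>1/2-\alpha)+1/T$.

(D) **Combining the bounds.** With $\beta=\alpha/2$, the first two terms of (3.2) sum to at most $12\varepsilon T+2048JK\mathcal E/(\alpha\varepsilon)=2060\,\varepsilon T$. This gives the regret bound. The complexity bound is Lemma 10 with $T\varepsilon^2/K=J\mathcal E/\alpha$. When samples are redrawn at every round, we use $\sum_j|\mathrm D^j|\le T$ instead. ∎

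### 3.2 Regret bounds without mixing

A median fails once half of the samples may be wrong. This can happen, for example, when a chain misses modes or weights them incorrectly. For oblivious contexts, later rewards can be used to identify the useful samples.

**Pooled MPS.** Each level keeps all its past draws in a pool with probability weights $w$. At the start of a block:

1. It draws $n$ new parameters from the sampler.
2. It multiplies the old weights by $1-1/T$ and gives each new draw weight $1/(nT)$. In the first block, each new draw gets weight $1/n$.
3. It draws the parameters $\theta^{j,1},\dots,\theta^{j,n}$ of Algorithm 1 independently from $w$.

At the end of the block, it multiplies $w(\theta)$ by $\exp(-\sum(\bar g(\theta,x,a)-r)^2/8)$ and normalizes. The sum runs over the observations stored by this level during the block.

**H4.** *There are $\alpha\in(0,1]$ and $\Lambda\ge1$ such that, for all $t$ and $\mathrm D$, the measure $\mu(\cdot|\mathrm D)\wedge\Lambda\hat\mu_t(\cdot|\mathrm D)$ has mass at least $\alpha$.*

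For $\Lambda=1$, this says that the total variation error is at most $1-\alpha$. A larger $\Lambda$ allows the sampler to underweight the regions it does find.

**Theorem 2.** *Assume H1–H4 and oblivious contexts. Let $L=\log(\Lambda T)$ and $\varepsilon_0=L\sqrt{K\mathcal E/(\alpha T)}$, and suppose that $\varepsilon_0\le1/2$. Take $\rho=2$, $J=\lfloor\log_2(1/\varepsilon_0)\rfloor$, and $n$ the least odd integer above $C_1\Lambda L/\alpha$. Then pooled MPS satisfies*
$$\mathrm{CREG}\le CL\sqrt{\frac{KT\mathcal E}\alpha},\qquad\mathbb E[\mathrm{CG}]\le JnT\Big(K+\frac{8(M+1)L^2\mathcal E}\alpha\Big).$$

The proof is in Section A.2. When $\varepsilon_0>1/2$, the regret bound holds for every policy.

### 3.3 Lower bounds

Sampling error can only limit an agent that depends on the sampler. Call an agent *black-box* if, at round $t$, it may call the sampler on any list of triples with contexts among $x_1,\dots,x_{t-1}$, and may evaluate $g$ at any returned parameter and any of $x_1,\dots,x_t$. It observes only these values, the action sets and its rewards. Both of our algorithms are black-box.

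**Theorem 3.** *Let $K=2$ and $\mathcal E\ge4$. For every black-box agent, there are instances satisfying H1–H3 with the following properties.*

*(a) For any $\alpha\in(0,1]$, there is an instance with oblivious contexts and sampler error at most $1-\alpha$ on which $\mathrm{CREG}\ge c\,(T\wedge\sqrt{T\mathcal E/\alpha})$.*

*(b) If the agent makes at most $\lfloor e^{\mathcal E}\rfloor/4$ sampler calls, there is an instance with adaptive contexts and sampler error at most $1/2$ on which $\mathrm{CREG}\ge T/4$.*

*(c) There is an instance with oblivious contexts and an exact sampler on which $\mathbb E[\mathrm{CG}]\ge T-2\,\mathrm{CREG}$.*

Thus the factor $\alpha^{-1/2}$ of Theorem 2 and the threshold $1/2$ of Theorem 1 are sharp for general models. The proof is in Section A.3.

### 3.4 Linear and logistic bandits

For a target $\mu\propto e^{-U}$ on $\mathbb R^d$, LMC is the recursion $\theta_{k+1}=\theta_k-\gamma\nabla U(\theta_k)+\sqrt{2\gamma}Z_k$, with independent standard Gaussian $Z_k$.

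**Corollary 4.** *Assume H1–H3. Suppose that each posterior submitted by MPS satisfies $\mathtt m\mathrm I\preceq\nabla^2U\preceq\mathtt L\mathrm I$ for known $\mathtt m,\mathtt L$ with $\mathtt L/\mathtt m\le\kappa$, and that $\mathtt m\int\|\theta\|^2\mathrm d\mu\le R$. Then MPS with LMC attains (3.1) with $M=O(\kappa d\log(e+R))$.*

Consider the linear example of HZD, with $K\le d$, bounded features and rewards, and a Gaussian prior. Our posteriors are Gaussian, $\mathcal E=\tilde O(d)$, and $R$ is polynomial in $d$ and $T$. Regret $\tilde O(d\sqrt T)$ is obtained at the following costs, with conditioning factors omitted.

| Method | Sampling error | Data complexity |
|---|---|---|
| HZD, LMC | $1/T$ | $\tilde O(dT^4)$ |
| HZD, Metropolized LMC | $1/T$ | $\tilde O(dT^2)$ |
| MPS, LMC, oblivious contexts | $1/4$ | $\tilde O(d^2T)$ |
| MPS, LMC, adaptive contexts | $1/4$ | $\tilde O(d^3T)$ |

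The regret bound $d\sqrt T$ is informative only when $T\ge d^2$, and then $d^3T\le dT^2$. The next result concerns a model without sufficient statistics and makes no assumption on conditioning.

**Corollary 5.** *Let the rewards be Bernoulli with mean $1/(1+e^{-\langle\varphi(x,a),\theta_*\rangle})$, where $\|\varphi\|\le1$ and $\|\theta_*\|\le S$ for a known $S\ge1$. For adaptive contexts, MPS attains*
$$\mathrm{CREG}\le C\sqrt{KdT\log(ST)\log T}$$
*in expected time $KT\cdot\mathrm{poly}(d,\log(KST))$.*

A logarithmic dependence on $S$ also follows from the reduction of Foster and Rakhlin (2020) with the forecaster of Foster et al. (2018), but that forecaster processes the whole history at every round. The fast forecaster of Jézéquel, Gaillard, and Rudi (2020) gives an additional factor $\sqrt S$ in the regret. We know of no earlier method that has both properties of Corollary 5. The two corollaries are proved in Section A.4.

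## 4 Conclusion

Posterior sampling can attain near-optimal regret for general models with samples of constant accuracy and near-linear data complexity. For black-box agents, the threshold on the total variation error is $1/2$ for adaptive contexts and $1$ for oblivious ones. We have not shown that the factor $\mathcal E$ in the complexity is necessary. We also leave open the best complexity for adaptive contexts without a VC condition.

## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011). "Improved algorithms for linear stochastic bandits". *NeurIPS*.

Abe, N. and P. Long (1999). "Associative reinforcement learning using linear probabilistic concepts". *ICML*.

Agarwal, A., M. Dudík, S. Kale, J. Langford, and R. Schapire (2012). "Contextual bandit learning with predictable rewards". *AISTATS*.

Agrawal, S. and N. Goyal (2013). "Thompson sampling for contextual bandits with linear payoffs". *ICML*.

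Anand, E. and S. Liaw (2025). "Feel-Good Thompson sampling for contextual bandits: a Markov chain Monte Carlo showdown". arXiv:2507.15290.

Auer, P. (2002). "Using confidence bounds for exploitation-exploration trade-offs". *JMLR* 3.

Chu, W., L. Li, L. Reyzin, and R. Schapire (2011). "Contextual bandits with linear payoff functions". *AISTATS*.

Durmus, A., S. Majewski, and B. Miasojedow (2019). "Analysis of Langevin Monte Carlo via convex optimization". *JMLR* 20.

Foster, D., S. Kale, H. Luo, M. Mohri, and K. Sridharan (2018). "Logistic regression: the importance of being improper". *COLT*.

Foster, D. and A. Rakhlin (2020). "Beyond UCB: optimal and efficient contextual bandits with regression oracles". *ICML*.

Giles, M. (2008). "Multilevel Monte Carlo path simulation". *Operations Research* 56.

Gopalan, A. (2026). "Efficient randomized sampling for linear bandits with optimal minimax regret". arXiv:2612.40460.

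Hazan, E. and C. Seshadhri (2009). "Efficient learning algorithms for changing environments". *ICML*.

Herbster, M. and M. Warmuth (1998). "Tracking the best expert". *Machine Learning* 32.

Huang, Z., H. Lam, A. Meisami, and H. Zhang (2023). "Optimal regret is achievable with bounded approximate inference error: an enhanced Bayesian upper confidence bound framework". *NeurIPS*.

Huix, T., M. Zhang, and A. Durmus (2023). "Tight regret and complexity bounds for Thompson sampling via Langevin Monte Carlo". *AISTATS*.

Ishfaq, H. et al. (2024). "More efficient randomized exploration for reinforcement learning via approximate sampling". arXiv:2406.12241.

Jézéquel, R., P. Gaillard, and A. Rudi (2020). "Efficient improper learning for online logistic regression". *COLT*.

Jin, T. (2026). "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets". arXiv:2609.15170.

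Lee, H., O. Mangoubi, and N. Vishnoi (2019). "Online sampling from log-concave distributions". *NeurIPS*.

Li, X., Q. Zhao, and Q. Gu (2026). "High-probability regret bounds for Feel-Good Thompson sampling". arXiv:2610.19513.

Lovász, L. and S. Vempala (2006). "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization". *FOCS*.

Mazumdar, E. et al. (2020). "On approximate Thompson sampling with Langevin algorithms". *ICML*.

Phan, M., Y. Abbasi-Yadkori, and J. Domke (2019). "Thompson sampling and approximate inference". *NeurIPS*.

Simchi-Levi, D. and Y. Xu (2022). "Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability". *Mathematics of Operations Research* 47.

Thompson, W. (1933). "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples". *Biometrika* 25.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

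Xu, P. et al. (2022). "Langevin Monte Carlo for contextual bandits". *ICML*.

Zhang, T. (2022). "Feel-Good Thompson sampling for contextual bandits and reinforcement learning". *SIAM Journal on Mathematics of Data Science* 4.

## A Postponed Proofs

Let $\mathcal F_{t-1}$ contain everything that occurs before step 3 of round $t$, and let $\mathcal F_T$ contain the whole run. In particular, $x_t$, the samples in use at round $t$ and the $q_t^j$ are $\mathcal F_{t-1}$-measurable.

### A.1 Proof of Theorem 1

**Lemma 6 (Regret of one round).** *Let*
$$I_t^j=\sum_{a\in A_t^j}\frac{(\hat f_t^j(a)-f(x_t,a))^2}{h_t^j(a)},\qquad W_t=\sum_{j\le J}\big(\Delta_{j-1}\wedge I_t^j\big).$$
*Given $\mathcal F_{t-1}$, the expected regret of round $t$ is at most $12\varepsilon+4W_t$.*

*Proof.* We drop $t$ and $x_t$ from the notation. Put $\bar G^j=G^j\vee\Delta_j$ and $v_j=\max_{A^j}f$. For $a\in A^j$ we have $h^j(a)+h^j(\hat a^j)\le2\bar G^j(a)$. The Cauchy–Schwarz inequality therefore gives
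$$|f(\hat a^j)-f(a)-G^j(a)|\le\sqrt{2I^j\bar G^j(a)}\le\bar G^j(a)+I^j/2. \tag{A.1}$$

Apply (A.1) to a maximizer $a^*$ of $f$ on $A^j$. We obtain $v_j-f(\hat a^j)\le\Delta_j+I^j/2$. If $a^*\notin A^{j+1}$, then $\bar G^j(a^*)=G^j(a^*)$ and the bound improves to $I^j/2$. Since $\hat a^j\in A^{j+1}$, in all cases $v_j-v_{j+1}\le I^j/2$. Combining these bounds with (A.1) yields
$$v_1-f(a)\le3\bar G^j(a)+\sum_{i\le j}I^i\qquad(a\in A^j). \tag{A.2}$$

Let $m$ be the first level with $I^m>\Delta_{m-1}$, or $m=J+1$ if there is none. Then $\sum_{i<m}I^i\le W$. For $j\le m$ and $a\in A^j$,
$$v_1-f(a)\le3\Delta_{j-1}+W. \tag{A.3}$$
For $j>1$ this follows from (A.2) at level $j-1$. For $j=1$ it follows from $f\in[0,1]$.

Fix $a$ and let $k\le J$ be the last level with $a\in A^k$. If $m\le k$, then $\Delta_{m-1}\le W$, and (A.3) at level $m$ gives $v_1-f(a)\le4W$. If $k<m$, then (A.2) and (A.3) give $v_1-f(a)\le W+3(\bar G^k(a)\wedge\Delta_{k-1})$. In both cases,
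$$v_1-f(a)\le4W+6h^k(a).$$

For $j<k$ we have $h^j(a)=\Delta_j\ge2^{k-j}h^k(a)$. Hence $a$ belongs to the selected pair with probability at most $\varepsilon/(Kh^k(a))$. Summing over $a$, the terms $6h^k(a)$ contribute at most $6\varepsilon$. The default action $\hat a^J$ has $h^J(\hat a^J)=\varepsilon$ and contributes at most another $6\varepsilon$. ∎

**Lemma 7.** *Inequality (3.2) holds for any choice of reference laws and any $\beta>0$.*

*Proof.* Whether round $t$ is good is decided before step 3, for reference laws known at the start of their blocks; these are the only ones we consider. A round that is not good costs at most $1$. By Lemma 6, it remains to bound the sum of $W_t$ over good rounds.

Fix a block $B$ of level $j$ and set
$$\hat S=\sum_{t\in B\text{ good}}\ \sum_{a\in A_t^j}q_t^j(a)\big(\hat f_t^j(a)-f(x_t,a)\big)^2=\frac\varepsilon{2K}\sum_{t\in B\text{ good}}I_t^j.$$
Let $Y(\theta)$ be the same double sum, restricted to the pairs $(t,a)$ with $|\bar g(\theta,x_t,a)-f(x_t,a)|\ge|\hat f_t^j(a)-f(x_t,a)|$. Then $Y\le S_B^j\wedge\hat S$, and goodness gives $\int Y\,\mathrm d\nu_B^j\ge\beta\hat S$.

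If $\hat S>0$, concavity gives $1\wedge Y\ge(Y/\hat S)(1\wedge\hat S)$. Hence $\int(1\wedge S_B^j)\,\mathrm d\nu_B^j\ge\beta(1\wedge\hat S)$. Since $\tau_j\Delta_{j-1}\le2K/\varepsilon$,
$$\sum_{t\in B\text{ good}}\big(\Delta_{j-1}\wedge I_t^j\big)\le\frac{2K}\varepsilon(1\wedge\hat S)\le\frac{2K}{\varepsilon\beta}\int(1\wedge S_B^j)\,\mathrm d\nu_B^j.$$
Summing over blocks and levels proves (3.2). ∎

For the next lemma, fix a level $j$ and omit it from the notation. Let $X_t(\theta)=\ell(\theta|x_t,a_t,r_t)-\ell_*(x_t,a_t,r_t)$ if round $t$ is stored at this level, and $X_t(\theta)=0$ otherwise. Put $X_B=\sum_{t\in B}X_t$.

**Lemma 8 (Information gain).** *Assume H1 and H2.*

*(i) Let $B=(\sigma,\sigma']$ for stopping times $\sigma\le\sigma'\le T$, and let $\nu$ be an $\mathcal F_\sigma$-measurable probability measure. Then*
$$\mathbb E\int(1\wedge S_B)\,\mathrm d\nu\le64\,\mathbb E\Big[1-\int e^{-X_B}\mathrm d\nu\Big].$$

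*(ii) Assume also H3. Partition $[T]$ by stopping times into intervals $B$, and let $\mu_B$ be the exact posterior of the level at the start of $B$. Then*
$$\mathbb E\sum_B\int(1\wedge S_B)\,\mathrm d\mu_B\le128\mathcal E.$$

*Proof.* (i) We use $1-e^{-u}\ge u/2$ on $[0,1]$. For fixed $\theta$, H2 gives
$$\mathbb E[e^{-2X_t}|\mathcal F_{t-1}]\le1-S_t/16\le e^{-S_t/16}.$$
By optional stopping, $\mathbb E[e^{-2X_B+S_B/16}|\mathcal F_\sigma]\le1$. The Cauchy–Schwarz inequality and $\sqrt u\le1-(1-u)/2$ then give
$$\mathbb E[e^{-X_B}|\mathcal F_\sigma]\le\mathbb E[e^{-S_B/16}|\mathcal F_\sigma]^{1/2}\le1-\tfrac1{64}\mathbb E[1\wedge S_B|\mathcal F_\sigma].$$
Integrate against $\nu$ and take expectations.

(ii) Let $Z_t=\int e^{-X_{(0,t]}}\mathrm dp_0$. For $B=(\sigma,\sigma']$ we have $\int e^{-X_B}\mathrm d\mu_B=Z_{\sigma'}/Z_\sigma$. By (i) and $1-u\le-\log u$, the sum is at most $64\,\mathbb E[-\log Z_T]$. Restricting the integral to $\Theta_*$ and applying Jensen's inequality gives
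$$-\log Z_T\le\mathcal E+\int X_{(0,T]}\,\mathrm dp_0(\cdot|\Theta_*).$$
By H3, the right side has expectation at most $2\mathcal E$. ∎

**Lemma 9 (Medians).** *Suppose that the $n$ samples of each level are conditionally i.i.d. when drawn, and that the laws of those in use at round $t$ are within total variation distance $\delta_t$ of their reference laws. If $n\ge C_0\alpha^{-2}(\mathsf v+\log(KT))$ and $J\le T$, then*
$$\mathbb P\big(t\text{ is not }(\alpha/2)\text{-good}\big)\le\mathbb P(\delta_t>1/2-\alpha)+1/T.$$
*If samples are redrawn at every round, this holds with $\mathsf v=1$ for adaptive contexts.*

*Proof.* We use the VC inequality (Vershynin 2018, Theorem 8.3.23, combined with the bounded differences inequality). For a family of sets of VC dimension at most $V$, the empirical measure of $n$ i.i.d. samples is uniformly within $C\sqrt{(V+\log(1/u))/n}$ of their law, with probability at least $1-u$.

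For adaptive contexts, apply it to the family defining $\mathsf v$. For oblivious contexts or redrawn samples, $x_t$ is determined when the samples are drawn. We then apply it separately for each action, to a family of VC dimension at most $2$.

A union bound over levels and actions shows that, with probability at least $1-1/T$, all deviations relevant to round $t$ are at most $\alpha/2$. Each set in the definition of goodness has empirical mass at least $1/2$. Its reference mass is therefore at least $1/2-\alpha/2-\delta_t$, which is at least $\alpha/2$ when $\delta_t\le1/2-\alpha$. ∎

**Lemma 10 (Data complexity).** *If $T\varepsilon^2\ge K$, then MPS satisfies $\mathbb E[\mathrm{CG}]\le JnT(K+\rho MT\varepsilon^2/K)$. The same bound holds for pooled MPS with $M+1$ in place of $M$.*

*Proof.* Computing the medians costs at most $JnK$ evaluations per round. Since $\Delta_{j-1}\ge\varepsilon$, the number of blocks of level $j$ satisfies
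$$N_j\le1+T\varepsilon\Delta_{j-1}/K\le2T\varepsilon\Delta_{j-1}/K.$$
The final dataset of this level satisfies $\mathbb E|\mathrm D^j|\le T\varepsilon/(2\Delta_j)$. Its sampler calls therefore have expected cost at most $nMN_j\,\mathbb E|\mathrm D^j|\le nM\rho T^2\varepsilon^2/K$. Updating a pool costs at most $nN_j|\mathrm D^j|$ further evaluations. ∎

### A.2 Proof of Theorem 2

We now take as reference law the pool weights at the start of the block, after the new draws have been added. The condition $\varepsilon_0\le1/2$ implies $K/\alpha\le T$. Hence $J\le CL$ and $\log(nT^2)\le CL$.

**Lemma 11.** *For these reference laws, $\mathcal I_j\le CL\mathcal E/\alpha$ for every $j$.*

*Proof.* Fix $j$ and number its blocks $1,\dots,N$. Write $S_b$ for the sum of $S_t^j$ over block $b$. Let $\mu_b$, $\hat\mu_b$ and $w_b$ be the posterior, the sampler law and the pool weights at the start of that block. Define
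$$e(b)=\min\{e\ge b:\ \mu_b(S_b+\dots+S_e>1)\ge\alpha/2\},$$
with $e(b)=N+1$ if there is no such block. The set
$$\Theta_b=\{\theta:S_b(\theta)+\dots+S_{e(b)-1}(\theta)\le1\}$$
satisfies $\mu_b(\Theta_b)>1-\alpha/2$. By H4,
$$\Lambda\hat\mu_b(\Theta_b)\ge\alpha-\mu_b(\Theta_b^c)\ge\alpha/2.$$

*Step 1: some draw made at block $b$ lies in $\Theta_b$.* Since $\rho=2$, we have $q_t^i(a)=\varepsilon/(2K\Delta_i)$ for every $a\in A_t^i$. Step 3 of Algorithm 1 can therefore be realized with independent tickets drawn in advance. The ticket of round $t$ equals $(i,a)\in[J]\times[K]$ with probability $\varepsilon/(2K\Delta_i)$ and is blank otherwise. The pair on the ticket is selected if $a\in A_t^i$. Since the contexts are fixed, we may also draw in advance an independent reward for each round and action.

Condition on all tickets, all these rewards, and the internal randomness of levels $1,\dots,j-1$. By induction on the level, this determines $A_t^j$ and the contents of $\mathrm D^j$ at every round. It thus determines every $S_b$, $\hat\mu_b$ and $\Theta_b$. The $n$ sampler draws of block $b$ are still i.i.d. with law $\hat\mu_b$. They all miss $\Theta_b$ with probability at most $e^{-n\alpha/(2\Lambda)}\le T^{-2}$. So, with probability at least $1-1/T$, every block $b$ produces a draw $\theta_b\in\Theta_b$.

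*Step 2: there are few epochs.* Set $b_1=1$ and $b_{i+1}=e(b_i)+1$, continuing while $b_{i+1}\le N$. Epoch $i$ consists of blocks $b_i,\dots,e(b_i)\wedge N$. Let $m$ be the number of epochs. Their endpoints are stopping times, and every epoch except possibly the last contributes at least $\alpha/2$ to the sum in Lemma 8(ii). Therefore
$$\mathbb Em\le1+256\mathcal E/\alpha.$$

*Step 3: the pool tracks $\theta_{b_i}$ during epoch $i$.* Define $X_t'$ like $X_t$, using the losses $(\bar g-r)^2/8$ and $(f-r)^2/8$. Let $X_b'$ be its sum over block $b$, and let $Z_b'=\int e^{-X_b'}\mathrm dw_b$. These losses satisfy H2, so Lemma 8(i) gives
$$\mathcal I_j\le64\,\mathbb E\sum_{b\le N}(1-Z_b'). \tag{A.4}$$

For a stored action with prediction error $u=\bar g-f\in[-1,1]$, H1 bounds the expectation of $e^{X_t'}$ over the reward by $e^{u^2/8+u^2/32}\le1+u^2$. Hence $\mathbb E[e^{X_t'-S_t}|\mathcal F_{t-1}]\le1$. Apply Ville's inequality to each of the at most $nT$ draws, starting when it enters the pool. With probability at least $1-1/T$, every draw $\theta$ made at a block $b$ satisfies
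$$\sum_{k=b}^{b'}X_k'(\theta)\le\sum_{k=b}^{b'}S_k(\theta)+\log(nT^2)\qquad\text{for all }b'\ge b.$$

Suppose that this event and that of Step 1 both hold. The draw $\theta_b$ enters with weight at least $1/(nT)$. Block $k$ multiplies its weight by $e^{-X_k'(\theta_b)}/Z_k'$. The factors $1-1/T$ applied to it have product at least $\exp(-1)$. Since a weight never exceeds $1$,
$$\sum_{k=b}^{e(b)-1}(1-Z_k')\le-\sum_{k=b}^{e(b)-1}\log Z_k'\le\log(nT)+1+\sum_{k=b}^{e(b)-1}X_k'(\theta_b)\le2+2\log(nT^2).$$
Block $e(b)$, if it exists, contributes $1-Z'_{e(b)}\le1$. Each epoch thus contributes at most $CL$ to the sum in (A.4). On the complementary event, of probability at most $2/T$, that sum is at most $T$. Hence $\mathcal I_j\le64(CL\,\mathbb Em+2)$, and Step 2 concludes. ∎

The medians use exact draws from the pool. Lemma 9, applied with zero error and with its parameter $\alpha$ equal to $1/2$, shows that each round is $(1/4)$-good with probability at least $1-1/T$. By (3.2) and Lemma 11,
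$$\mathrm{CREG}\le12\varepsilon T+\frac{CKL^2\mathcal E}{\alpha\varepsilon}+1.$$
Since $\varepsilon_0\le\varepsilon<2\varepsilon_0$, this is the stated regret bound. Lemma 10, with $1\le T\varepsilon^2/K\le4L^2\mathcal E/\alpha$, gives the complexity bound. ∎

### A.3 Proof of Theorem 3

All instances have rewards in $\{0,1\}$ and use the loss $(g-r)^2/8$, so H1 and H2 hold. Each is realizable, and H3 holds with $\Theta_*$ a singleton. We prove the bounds on average over a random instance, which implies them for some instance.

**(a)** Let
$$m=T\wedge\lfloor\mathcal E/(4\alpha)\rfloor,\qquad u=\lfloor T/m\rfloor,\qquad\Delta=\frac1{4\sqrt u},\qquad\pi=1\wedge2\alpha.$$
The contexts $1,\dots,m$ are presented in order, for $u$ rounds each, and any remaining rounds repeat context $m$. For $\theta\in\{1,2\}^m$, set $g(\theta,i,a)=\frac12+\Delta\mathbf 1\{a=\theta_i\}$. The true parameter $\theta^*$ is uniform.

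The prior draws a geometric variable $\tau\ge1$ with success probability $\pi$. It sets $\theta_i=\theta_i^*$ for $i<\tau$ and draws the other coordinates uniformly. Then
$$p_0(\theta^*)\ge(1-\pi)^m\vee2^{-m}\ge e^{-2\pi m}\ge e^{-\mathcal E}.$$

While the context is $i$, the sampler returns the posterior conditioned on $\tau\le i$. Any submitted likelihood depends only on $\theta_1,\dots,\theta_i$. Its average given $\tau=i$ is therefore at least half its value given $\tau>i$. So $\{\tau\le i\}$ has posterior probability at least $\pi/(2-\pi)\ge\alpha$, and the sampler error is at most $1-\alpha$.

This sampler law depends on $\theta^*$ only through $\theta_1^*,\dots,\theta_{i-1}^*$. Fix all coordinates but the $i$-th, and consider the agent's observations up to the $u$-th round with context $i$. Their laws under $\theta_i^*=1$ and $\theta_i^*=2$ differ only through the rewards of these $u$ rounds. The Kullback–Leibler divergence is at most $16u\Delta^2/3=1/3$. By Pinsker's inequality, the agent errs in each of these rounds with probability at least $1/4$. The regret is at least $mu\Delta/4\ge\sqrt{mT/2}/16$.

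**(b)** Let $N=\lfloor e^{\mathcal E}\rfloor$ and label the actions $0,1$. Parameters are pairs $(\sigma,u)\in\{0,1\}^T\times[N]$, and contexts are pairs $(t,U)$ with $U\subset[N]$. With $\oplus$ denoting addition modulo $2$, set
$$g\big((\sigma,u),(t,U),a\big)=\mathbf 1\big\{a=\sigma_t\oplus\mathbf 1\{u\in U\}\big\}.$$
The true parameter $(\sigma^*,u^*)$ is uniform and the rewards are noiseless. The prior fixes $\sigma=\sigma^*$ and draws $u$ uniformly, so the true parameter has prior mass $1/N$.

At round $t$, the sampler draws from the posterior and replaces $\sigma_t$ by a fair bit. Its error is at most $1/2$. The context is $(t,U_t)$, where $U_t$ is a uniformly random subset of the values $u$ drawn before round $t$.

Consider an auxiliary experiment in which the reward is $\mathbf 1\{a_t=\sigma_t^*\}$. It does not involve $u^*$. Neither the observations nor the values $u$ drawn before round $t$ depend on $\sigma_t^*$. At round $t$, the predictions of earlier draws at $x_t$ are masked by the fair bits $\mathbf 1\{u\in U_t\}$. Those of new draws are masked by the sampler's fair bits. The posterior law of $u$ involves only earlier contexts. Hence $a_t$ is independent of $\sigma_t^*$, and the expected number of mistakes is $T/2$.

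The two experiments coincide unless $u^*$ is drawn, which has probability at most $1/4$. The true regret is therefore at least $T/2-T/4$.

**(c)** Take a single parameter with $g(\theta,x,a)=\mathbf 1\{a=x\}$, and draw the contexts in advance, independently and uniformly from $\{1,2\}$. If the agent does not evaluate $g$ at $x_t$ before acting at round $t$, it errs with probability $1/2$. Hence $\mathrm{CREG}\ge(T-\mathbb E[\mathrm{CG}])/2$. ∎

### A.4 Proofs of Corollaries 4 and 5

**Corollary 4.** Let $p_k$ be the law of the $k$-th LMC iterate. Durmus, Majewski, and Miasojedow (2019, Proposition 2) show that, for an $\mathtt m$-strongly convex and $\mathtt L$-smooth potential and $\gamma\le1/\mathtt L$,
$$2\gamma\,\mathrm{KL}(p_{k+1}\|\mu)\le(1-\mathtt m\gamma)\,\mathcal W_2^2(p_k,\mu)-\mathcal W_2^2(p_{k+1},\mu)+2\gamma^2\mathtt Ld,$$
where $\mathcal W_2$ is the Wasserstein distance.

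Start at $0$ with $\gamma=1/(16\mathtt Ld)$. Since the left side is nonnegative, $\lceil16\kappa d\log(e+R)\rceil$ steps give $\mathcal W_2^2\le1/\mathtt m+1/(8\mathtt m)\le2/\mathtt m$. Return one of the next $k_0=\lceil256\kappa d\rceil$ iterates, chosen uniformly. Summing the inequality and using convexity bounds its divergence from $\mu$ by
$$\frac1{\mathtt m\gamma k_0}+\gamma\mathtt Ld\le\frac18.$$
By Pinsker's inequality the sampler error is at most $1/4$, so (3.1) applies. ∎

**Corollary 5.** Let $p_0$ be uniform on the ball of radius $S$. Let $\ell$ be one quarter of the negative Bernoulli log-likelihood, and let $\ell_*=\ell(\theta_*|\cdot)$.

The expectation in H2 is the Hellinger affinity of two Bernoulli laws with means $g$ and $f$. It is at most $\sqrt{1-(g-f)^2}$, so H2 holds.

Let $\Theta_*$ be the image of the ball under the homothety with center $\theta_*$ and ratio $1/(ST)$. It has prior mass $(ST)^{-d}$. On this set, the expected excess loss is at most $\|\theta-\theta_*\|^2/32\le1/T$. So H3 holds with $\mathcal E=d\log(ST)$. We may take $\mathsf v=d+1$.

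Every posterior potential is convex and $T$-Lipschitz on the ball. By the rounding and hit-and-run algorithms of Lovász and Vempala (2006), such a density can be sampled to total variation error $1/4$ with $\mathrm{poly}(d,\log(ST))$ evaluations of the potential and arithmetic operations. Thus $M=\mathrm{poly}(d,\log(ST))$. The remaining work consists of at most $JK$ medians of $n$ numbers per round, and both claims follow from (3.1). ∎
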